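\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Unhinged, but better than chance: \\
On the accuracy of the centroid classifier \\
for a random target}
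\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{LS22} showed that minimizing the noise-robust ``unhinged'' loss can give error $1/2$ on clean, linearly separable data. Their example chooses the data points and the target halfspace together. We ask what happens if only the distribution of the points is adversarial, and the target is drawn at random. We prove that the minimizer then beats random guessing on average, whatever the distribution. Up to scaling and translation, no other relaxed convex potential function does so at all noise rates. For points in $\R^d$ whose lengths lie in $[b,1]$, the smallest possible advantage over guessing is $\Theta(\sqrt{b/d})$.
\end{abstract}

\section{Introduction}

\citet{LS22} end their study of the unhinged loss by pointing out a tension: its minimizer can be useless on linearly separable data, and yet it has been reported to work reasonably well in practice. Their bad example selects two things at once, the positions of the data points and the halfspace that labels them. One may wonder how much of the damage depends on this coordination.

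This note examines the case in which there is none. An adversary fixes an arbitrary distribution of points, and a uniformly random halfspace then labels them. Can the adversary still prevent the unhinged loss from beating a coin toss?

\medskip
\noindent{\bf Background.}
\citet{LS10} proved that random classification noise (RCN) can drive the linear minimizer of any convex potential function to error $1/2$, and \citet{MNW22} extended this to a broad class of proper losses. In response to the first result, \citet{VRMW15} proposed the unhinged loss, whose minimizer over a Euclidean ball is unaffected by RCN. That minimizer is the centroid classifier, also known as the averaging algorithm or the Hebb rule. The example of \citet{LS22} shows that it can fail with no noise at all.

The accuracy guarantees that we know of for this rule on separable data are of two kinds. Those of the first kind restrict the distribution of the points, for instance to be uniform on a sphere \citep{Ser99} or to have independent coordinates \citep{Val89,ALPV14}. In a related vein, \citet{HL93} showed that standardized high-dimensional data satisfying concentration conditions is nearly linear in most projections, which is what makes averaging work. Guarantees of the second kind allow any distribution, but concern the real-valued score. \citet{Ser02} showed that, given a margin, the normalized score is correlated with the label and so can be boosted. This does not control the sign of the score, as the example of \citet{LS22} makes clear.

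\medskip
\noindent{\bf This note.}
Our main result is a guarantee for the centroid classifier itself, with no assumption on the distribution beyond a finite mean. Averaged over the target, its accuracy at \emph{every} test point exceeds $1/2$ by at least an explicit nonnegative quantity (Theorem~\ref{thm:main}). For points in $\R^d$ with lengths in $[b,1]$, this gives average accuracy $1/2+\Omega(\sqrt{b/d})$, and a distribution on $d$ points shows that the dependence on both $b$ and $d$ is optimal (Theorem~\ref{thm:tight}). To our knowledge, the question has not been considered before, and no distribution-free guarantee of this kind was known.

A random target does not rescue the competing methods. For every relaxed convex potential function that is not affine, there are a distribution and a noise rate for which the minimizer is almost always wrong on almost all targets (Theorem~\ref{thm:others}). So the unhinged loss, which \citet{VRMW15} characterized by its robustness, is also characterized by an \emph{accuracy} property. The algorithm used to minimize it matters as well; see Table~\ref{t:summary}.

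\begin{table}[t]
\centering
\begin{tabular}{|l||l|l|}
\hline
Method of minimizing the unhinged loss & Average error & Reference \\
\hline
Coordinate descent & $1-O(d^{-1/4})$ & Proposition~\ref{p:cd} \\
\hline
Gradient descent (centroid classifier) & $1/2-\Theta(d^{-1/2})$ & Corollary~\ref{c:main}, Theorem~\ref{thm:tight} \\
\hline
Gradient descent after whitening & at most $1-2/\pi$ & Proposition~\ref{p:white} \\
\hline
\end{tabular}
\caption{Error on a random target, for the worst distribution on the unit sphere of $\R^d$.}
\label{t:summary}
\end{table}

\section{Preliminaries}

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, $a_+=\max\{a,0\}$ and $\sign(0)=0$. Random variables are in boldface.

\subsection{Background: the negative result of \citet{LS22} for the unhinged loss}

\noindent{\bf Potential functions and noise.}
We use the terminology of \citet{LS22}.

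\begin{definition}
A \emph{relaxed convex potential function} is a convex, nonincreasing $C^1$ function $\phi:\R\to\R$ with $\phi'(0)<0$. If also $\lim_{m\to\infty}\phi(m)=0$, it is a \emph{convex potential function}. The \emph{unhinged loss} is $\phi^\star(m)=1-m$.
\end{definition}

Let $\cD$ be a distribution over $\R^d\times\{-1,1\}$. If each label is flipped with probability $\eta<1/2$, the expected potential of a weight vector $v$ is
\begin{equation}\label{eq:noisy}
\E_{(\bz,\by)\sim\cD}\big[\phi_\eta(\by\, v\cdot\bz)\big],
\qquad\text{where}\quad \phi_\eta(m)=(1-\eta)\phi(m)+\eta\phi(-m).
\end{equation}
The \emph{error} of $v$ is the probability that $\sign(v\cdot\bz)$ differs from the clean label $\by$, with a tie $v\cdot\bz=0$ counted as half a mistake.

\medskip
\noindent{\bf The centroid classifier.}
For $\phi^\star$, the potential (\ref{eq:noisy}) equals $1-(1-2\eta)\,v\cdot\E[\by\bz]$. If $\E[\by\bz]\neq0$, its minimizer over a ball $\|v\|\le r$ is therefore a positive multiple of the centroid $\E[\by\bz]$, for every $r$ and every $\eta$ \citep{VRMW15}.

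\begin{theorem}[\citealp{LS22}, Section~3]\label{thm:LS}
There is a distribution on three labeled points of the unit disc, linearly separable with a positive margin, on which the centroid classifier has error $1/2$.
\end{theorem}

\subsection{Random targets: a way out?}

Let $\cX$ be a distribution on $\R^d\setminus\{0\}$ with $\E_{\bz\sim\cX}\|\bz\|<\infty$; we assume this of every distribution below. A target $w$ gives the point $z$ the label $\sign(w\cdot z)$, and the resulting centroid is
\[
c(w)=\E_{\bz\sim\cX}[\sign(w\cdot\bz)\,\bz].
\]
A \emph{random target} is $\bw\sim N(0,I_d)$. Only its direction matters, and that is uniformly distributed. For almost every $w$, the hyperplane $w\cdot z=0$ has probability zero under $\cX$, and $c(w)\ne0$.

\begin{definition}
The \emph{advantage} at a test point $x\neq0$, and the advantage on $\cX$, are
\[
\adv(x)=\tfrac12\,\E_{\bw}\big[\sign(c(\bw)\cdot x)\,\sign(\bw\cdot x)\big]
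\qquad\text{and}\qquad
\Adv(\cX)=\E_{\bz\sim\cX}[\adv(\bz)].
\]
\end{definition}

Thus, at every noise rate, the minimizer of the unhinged loss has average error $1/2-\Adv(\cX)$.

\medskip
\noindent{\bf Notation.}
Let $\mu$ be the finite measure on the unit sphere with $\int f\,d\mu=\E_{\bz\sim\cX}[\,\|\bz\|f(\bz/\|\bz\|)\,]$, so that $c(w)=\int\sign(w\cdot z)\,z\,d\mu(z)$. Put
\[
h(w)=\int|w\cdot z|\,d\mu(z),\qquad
M=\int zz^{\top}d\mu(z)=\E_{\bz\sim\cX}\left[\frac{\bz\bz^\top}{\|\bz\|}\right],\qquad
\kappa=\|M\|_F .
\]
Then $\kappa^2=\iint(z\cdot z')^2\,d\mu(z)\,d\mu(z')>0$. The function $h$ is even, convex and Lipschitz. The vector $c(w)$ is a subgradient of $h$ at $w$, because
\begin{equation}\label{eq:sub}
h(w)=w\cdot c(w)\qquad\text{and}\qquad h(w')\ge w'\cdot c(w)\quad\text{for all }w'.
\end{equation}
A random hyperplane separates two vectors at angle $\theta$ with probability $\theta/\pi$. Equivalently, for unit vectors $z,z'$,
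\begin{equation}\label{eq:arcsin}
\E[\sign(\bw\cdot z)\sign(\bw\cdot z')]=\tfrac2\pi\arcsin(z\cdot z').
\end{equation}

\section{Minimizing the unhinged loss beats random guessing on a random target}\label{sec:main}

\begin{theorem}\label{thm:main}
For every distribution $\cX$ and every unit vector $x$,
\[
\adv(x)\ \ge\ \frac1{6000}\cdot\frac{x^\top Mx}{\|M\|_F}.
\]
\end{theorem}

We have not tried to optimize the constant. Averaging over $x$ gives the following.

\begin{corollary}\label{c:main}
Every distribution $\cX$ has $\Adv(\cX)>0$. Moreover:
\begin{enumerate}
\item[(a)] If all points have length in $[b,1]$, then $\Adv(\cX)\ge\frac1{6000}\sqrt{b/d}$.
\item[(b)] If all points have length at most $1$, then $\Adv(\cX)\ge\frac1{6000}\E\|c(\bw)\|$.
\item[(c)] If all points have length $1$, the centroid of $n\ge d$ independent clean examples has expected error at most $\frac12-\frac1{12000\sqrt d}$ on a fresh example.
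\end{enumerate}
\end{corollary}

The smallest clean unhinged loss in the unit ball is $1-\|c(w)\|$. So (b) says that, on average, the amount by which the minimizer reduces the loss converts linearly into accuracy. By Theorem~\ref{thm:LS}, this is false for individual targets.

A short calculation shows that the score $c(\bw)\cdot x$ is correlated with $\bw\cdot x$. The difficulty is that the score may jump over zero, so that its dependence on $\bw\cdot x$ almost never affects its sign. We will identify a set $G$ on which the sign is affected, and use an isoperimetric argument to show that $G$ cannot be small.

\subsection{A sufficient condition for a correct prediction}

Fix the unit vector $x$, and write $\sigma=x^\top Mx=\int(x\cdot z)^2d\mu(z)$. Decompose $\bw=\bu+\bt x$, where $\bu$ is a standard Gaussian vector in $x^\perp$ and $\bt\sim N(0,1)$ is independent of $\bu$. For $u\in x^\perp$, define
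\[
A(u)=h(u+x)-h(u),\qquad B(u)=h(u-x)-h(u)=A(-u).
\]
Let $G=\{u: A(u)>0\text{ and }B(u)>0\}$ and $p=\Pr[\bu\in G]$. By (\ref{eq:sub}),
\begin{equation}\label{eq:slopes}
A(u)\le x\cdot c(u+x)\qquad\text{and}\qquad B(u)\le-x\cdot c(u-x).
\end{equation}

\begin{lemma}\label{l:mono}
$\adv(x)\ge0.15\,p$.
\end{lemma}

\begin{proof}
The function
\[
F_u(t)=x\cdot c(u+tx)=\int(x\cdot z)\,\sign\big(u\cdot z+t\,(x\cdot z)\big)\,d\mu(z)
\]
is nondecreasing in $t$, because the integrand is. Since $\bt$ is symmetric,
\[
\adv(x)=\tfrac12\,\E\big[\one_{\{\bt>0\}}\big(\sign F_{\bu}(\bt)-\sign F_{\bu}(-\bt)\big)\big].
\]
The quantity inside the expectation is never negative. By (\ref{eq:slopes}), it equals $2$ when $\bu\in G$ and $\bt\ge1$. Finally, $\Pr[\bt\ge1]>0.15$.
\end{proof}

\subsection{The condition holds often}

Define
\[
W(u)=A(u)+B(u),\qquad L(u)=\max_{\pm}\|c(u\pm x)-c(u)\|.
\]
Both functions are bounded. Since $|\alpha+\beta|+|\alpha-\beta|-2|\alpha|=2(|\beta|-|\alpha|)_+$, we have
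\begin{equation}\label{eq:slabs}
W(u)=2\int\!\int_0^{|x\cdot z|}\one_{\{|u\cdot z|<a\}}\,da\,d\mu(z).
\end{equation}
So $W$ is a nonnegative mixture of indicators of symmetric slabs. Proposition~\ref{p:slab} in Appendix~\ref{a:slab} gives a Poincar\'e inequality on each such slab. Integrating it shows that every odd Lipschitz function $q:x^\perp\to\R$ satisfies
\begin{equation}\label{eq:poincare}
\E\big[W\,|q|\big]\le\sqrt{\pi/2}\ \E\big[W\,\|\nabla q\|\big].
\end{equation}
(Here and below, functions inside expectations are evaluated at $\bu$.)

\begin{lemma}\label{l:iso}
$0.68\,\sigma\le\E[W]\le4.51\,\E[L\one_G]$.
\end{lemma}

\begin{proof}
For a unit vector $z$, the variable $\bu\cdot z$ is a centered Gaussian of variance at most $1$. Hence, for $0\le a\le1$, we have $\Pr[|\bu\cdot z|<a]\ge\Pr[|\bt|<a]\ge a\Pr[|\bt|<1]\ge0.68a$. Substituting in (\ref{eq:slabs}) proves the first inequality.

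For the second, (\ref{eq:slopes}) gives $W(u)\le x\cdot(c(u+x)-c(u-x))\le2L(u)$, so
\begin{equation}\label{eq:onG}
\E[W\one_G]\le2\,\E[L\one_G].
\end{equation}
To handle the complement of $G$, put $S=A_++B_+$, so that $0\le W\le S$. For $\delta>0$ let
\[
q_\delta=\frac{A_+-B_+}{S+\delta}.
\]
This function is Lipschitz, and it is odd because $A(-u)=B(u)$. Almost everywhere,
\[
\nabla q_\delta=\frac{(2B_++\delta)\,\one_{\{A>0\}}\nabla A-(2A_++\delta)\,\one_{\{B>0\}}\nabla B}{(S+\delta)^2}.
\]
For fixed $t$, the convex function $u\mapsto h(u+tx)$ is differentiable almost everywhere, and by (\ref{eq:sub}) its gradient is the projection of $c(u+tx)$ onto $x^\perp$. Therefore $\|\nabla A\|\le L$ and $\|\nabla B\|\le L$ almost everywhere. It follows that, almost everywhere,
\[
W\|\nabla q_\delta\|\le2L\quad\text{on }G,
\qquad\qquad
W\|\nabla q_\delta\|\le\frac{\delta S}{(S+\delta)^2}\,L\quad\text{off }G.
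\]
The last expression is at most $L$ and tends to zero pointwise as $\delta\to0$. Also, at a point outside $G$ where $W>0$, exactly one of $A$ and $B$ is positive, so $|q_\delta|\to1$ there. Applying (\ref{eq:poincare}) to $q_\delta$ and using dominated convergence, we obtain
\[
\E[W\one_{G^c}]\le\sqrt{2\pi}\ \E[L\one_G].
\]
Adding (\ref{eq:onG}) finishes the proof, since $2+\sqrt{2\pi}<4.51$.
\end{proof}

It remains to show that $L$ is of order $\kappa$ in a suitable sense, even on an event as rare as $G$ may be.

\begin{lemma}\label{l:L}
$\E[L\one_G]\le2.83\,\kappa p+4.2\sqrt{\kappa\sigma p}$.
\end{lemma}

\begin{proof}
Call a unit vector $z$ \emph{active} at $u$ if $|u\cdot z|\le|x\cdot z|$. The difference $\sign((u\pm x)\cdot z)-\sign(u\cdot z)$ has absolute value at most $2$, and it vanishes unless $z$ is active. Expanding the squared norm gives
\[
L(u)^2\le4\iint_{z,z'\text{ active at }u}|z\cdot z'|\,d\mu(z)\,d\mu(z').
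\]
Pairs with $|z\cdot z'|>1/2$ satisfy $|z\cdot z'|\le2(z\cdot z')^2$, so they contribute at most $2\kappa^2$ to the integral, whatever $u$ is. Let $R(u)$ be the contribution of the other pairs. Then
\begin{equation}\label{eq:LR}
L\le\sqrt8\,\kappa+2\sqrt R.
\end{equation}

Fix $z,z'$ with $|z\cdot z'|\le1/2$. If both are active at $\bu$, and the independent event $|\bt|\le1$ also occurs, then $|\bw\cdot z|\le2|x\cdot z|$ and $|\bw\cdot z'|\le2|x\cdot z'|$. The density of $(\bw\cdot z,\bw\cdot z')$ is at most $1/(\pi\sqrt3)$. Hence
\[
\Pr[z\text{ and }z'\text{ are active at }\bu]\le\frac{16\,|x\cdot z|\,|x\cdot z'|}{0.68\,\pi\sqrt3}\le4.4\,|x\cdot z|\,|x\cdot z'|.
\]
By the Cauchy--Schwarz inequality for $\mu\times\mu$,
\[
\E[R]\le4.4\iint|z\cdot z'|\,|x\cdot z|\,|x\cdot z'|\,d\mu(z)\,d\mu(z')\le4.4\,\kappa\sigma .
\]
The lemma follows from (\ref{eq:LR}) and $\E[\sqrt R\,\one_G]\le\sqrt{p\,\E[R]}$.
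\end{proof}

\subsection{Putting the pieces together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{l:iso} and~\ref{l:L} give
\[
0.68\,\sigma\le13\,\kappa p+19\sqrt{\kappa\sigma p}.
\]
If $\kappa p<\sigma/900$, then $\sigma>0$ and the right side is less than $(13/900+19/30)\sigma<0.65\,\sigma$, a contradiction. So $p\ge\sigma/(900\kappa)$, and Lemma~\ref{l:mono} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
Let $\bz,\bz'\sim\cX$ be independent, and let $\boldsymbol\rho$ be the cosine of the angle between them. The matrix $N=\E[\bz\bz^\top/\|\bz\|^2]$ has trace $1$, so $\E[\boldsymbol\rho^2]=\|N\|_F^2\ge1/d$. Theorem~\ref{thm:main} gives
\[
\Adv(\cX)\ge\frac{\bar\sigma}{6000\,\kappa},\qquad\text{where}\quad
\bar\sigma=\E[\,\|\bz'\|\boldsymbol\rho^2\,]>0\quad\text{and}\quad\kappa^2=\E[\,\|\bz\|\|\bz'\|\boldsymbol\rho^2\,].
\]
In particular, $\Adv(\cX)>0$. If all lengths are at most $1$, then $\kappa^2\le\bar\sigma$, and so $\bar\sigma/\kappa\ge\sqrt{\bar\sigma}\ge\kappa$. Part (a) follows because $\bar\sigma\ge b/d$. Part (b) follows because, by (\ref{eq:arcsin}),
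\[
\E\|c(\bw)\|^2=\iint(z\cdot z')\,\tfrac2\pi\arcsin(z\cdot z')\,d\mu(z)\,d\mu(z')\le\kappa^2.
\]

For (c), the sample points $\bz_1,\dots,\bz_n$ are independent of $\bw$, so we may apply Theorem~\ref{thm:main} to their empirical distribution. With $\widehat M=\frac1n\sum_i\bz_i\bz_i^\top$, the expected advantage at a fresh point is at least $1/6000$ times
\[
\E\left[\frac{\tr(M\widehat M)}{\|\widehat M\|_F}\right]=\E\left[\frac{\bz_1^\top M\bz_1}{\|\widehat M\|_F}\right].
\]
In $\|\widehat M\|_F^2=n^{-2}\sum_{i,j}(\bz_i\cdot\bz_j)^2$, at most $3n$ terms have $i=j$, $i=1$ or $j=1$. Since $\kappa^2\ge1/d\ge1/n$, it follows that $\E[\|\widehat M\|_F^2\mid\bz_1]\le\kappa^2+3/n\le4\kappa^2$. By Jensen's inequality, applied conditionally on $\bz_1$, the displayed quantity is at least $\E[\bz_1^\top M\bz_1]/(2\kappa)=\kappa/2\ge1/(2\sqrt d)$.
\end{proof}

\section{A distribution on which the advantage is only $O(\sqrt{b/d})$}

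In this section we show that Corollary~\ref{c:main}(a) is optimal up to the constant. The idea is to let one point of small probability outvote each of the others on its own label.

\begin{theorem}\label{thm:tight}
For all $d\ge2$ and $0<b\le1$, there is a distribution $\cX$ on at most $d$ points of $\R^d$, with lengths in $[b,1]$, such that $\Adv(\cX)\le\frac32\sqrt{b/(d-1)}$.
\end{theorem}

\begin{proof}
Put $n=d-1$ and $a=\sqrt{b/n}$. An advantage never exceeds $1/2$, so we may assume $a<1/3$. Let $e_0,\dots,e_n$ be the standard basis, and let $x_j=ae_0+\sqrt{1-a^2}\,e_j$ for $1\le j\le n$. The distribution has
\begin{itemize}
\item probability $2a$ at the point $e_0$;
\item probability $(1-2a)/n$ at each of the points $bx_1,\dots,bx_n$.
\end{itemize}
If $w$ gives these points the labels $y_0,y_1,\dots,y_n\in\{-1,1\}$, then
\[
c(w)\cdot x_j=2a^2y_0+(1-2a)\,\frac bn\Big(y_j+a^2\sum_{i\ne0,j}y_i\Big).
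\]
The second term is smaller in absolute value than $b/n+ba^2\le2a^2$. So the prediction at every $x_j$ is $y_0$, and (\ref{eq:arcsin}) gives $\adv(x_j)=\frac1\pi\arcsin a\le a/2$. Therefore $\Adv(\cX)\le2a\cdot\frac12+\frac a2$.
\end{proof}

In this example $\|c(w)\|\ge y_0\,c(w)\cdot e_0\ge a$, so Corollary~\ref{c:main}(b) is also optimal up to the constant. The target $e_0-\sum_{j\ge1}e_j$ gives error at least $1-2a$. Thus, even on the unit sphere, the worst target can be much worse than chance.

The parameter $b$ has a second interpretation. Suppose that the points have length $1$ and that the label of $z$ is flipped with probability $\eta(z)\le\eta<1/2$, where the function $\eta(\cdot)$ is fixed before the target is drawn. The noisy centroid is the clean centroid of the points $(1-2\eta(z))z$. So the smallest possible advantage under such noise is $\Theta(\sqrt{(1-2\eta)/d})$.

\section{Every other potential function can be worse than random guessing}

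The examples of \citet{LS10} and \citet{LS22} both give error $1/2$. Random targets distinguish the two kinds of failure.

\begin{theorem}\label{thm:others}
Let $\phi$ be a relaxed convex potential function that is not affine. There is an $\eta_0\in[0,1/2)$, which can be taken to be $0$ if $\phi$ is a convex potential function, with the following property. For all $\eta\in(\eta_0,1/2)$, $\epsilon\in(0,1)$ and $r\in(0,\infty]$, there is a distribution on three points of $\R^2$ such that, with probability at least $1-\epsilon$ over the target, every minimizer of (\ref{eq:noisy}) subject to $\|v\|\le r$ has error at least $1-\epsilon$.
\end{theorem}

The proof starts from a three-point problem in the style of \citet{LS10}. It then compresses that problem into a narrow cone, where nearly every target reproduces the bad labeling or its negation.

\begin{proof}
The function $\phi_\eta$ is convex, with $\phi_\eta'(m)=(1-\eta)\phi'(m)-\eta\phi'(-m)$ and $\phi'_\eta(0)<0$. As $\phi$ is not affine, some $m>0$ has $\phi'(m)>\phi'(-m)$. Then $\phi'_\eta(m)>0$ for all $\eta$ close enough to $1/2$, which defines $\eta_0$. If $\phi$ is a convex potential function, then $\phi'(m)\to0$ as $m\to\infty$, while $\phi'(-m)\le\phi'(0)<0$. In that case every $\eta>0$ has $\phi'_\eta(m)>0$ for large $m$.

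So for $\eta\in(\eta_0,1/2)$, the function $\phi_\eta$ tends to $+\infty$ in both directions, and its minimizers form an interval $[m_1,m_2]\subset(0,\infty)$. Let $K=2m_2/m_1$ and $x=(1,-K)$. Give probability $\epsilon/2$ to each of $(1,0)$ and $(0,1)$, and probability $1-\epsilon$ to $\delta x$, where $\delta>0$. When all labels are positive, the potential is
\[
\tfrac\epsilon2\,\phi_\eta(v_1)+\tfrac\epsilon2\,\phi_\eta(v_2)+(1-\epsilon)\,\phi_\eta(\delta\,v\cdot x).
\]
It has minimizers over $\R^2$, and comparison with $v=0$ confines them to a compact set that does not depend on $\delta$. As $\delta\to0$, the last term tends to a constant, uniformly on compact sets. Every limit point of minimizers therefore lies in $[m_1,m_2]^2$, where $v\cdot x\le-m_2$. Fix $\delta$ so small that all minimizers have $v\cdot x<0$. They all have error at least $1-\epsilon$.

The vector $s=(2K,1)$ has positive inner product with all three points. Apply the symmetric invertible map $T=\Lambda(I+\Lambda ss^\top)$ to the points, where $\Lambda>0$. With positive labels, the new minimizers are the vectors $T^{-1}v$, where $v$ is an old minimizer, and their predictions are unchanged. For large $\Lambda$ they all have length less than $r$, so they are also exactly the constrained minimizers. Making all labels negative negates the minimizers and preserves their error. Finally, as $\Lambda\to\infty$, the directions of the three new points tend to that of $s$. The probability that a random target gives them a common label thus tends to $1$.
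\end{proof}

An affine relaxed convex potential function is a positive multiple of $\phi^\star$ plus a constant. Corollary~\ref{c:main} and Theorem~\ref{thm:others} therefore give the following.

\begin{corollary}
Fix $0<r<\infty$. The minimizers of a relaxed convex potential function $\phi$ over $\|v\|\le r$ have average error at most $1/2$, for all distributions and all noise rates, if and only if $\phi=\alpha\phi^\star+\beta$ for some $\alpha>0$ and $\beta\in\R$.
\end{corollary}

\section{Implicit bias}

\citet{LS22} observe that gradient descent on the unhinged loss, started from zero, stays on the ray through the centroid. Theorems~\ref{thm:main} and~\ref{thm:tight} thus apply to all of its nonzero iterates. Here we consider two other algorithms.

\subsection{Coordinate descent}

Started from zero, steepest coordinate descent moves only along $\sign(c_j)e_j$, where $c_j$ is the component of $c(w)$ of largest absolute value. This can be far worse than chance.

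\begin{proposition}\label{p:cd}
Let $0<\epsilon<1/2$ and $d>1+4/\epsilon^4$. There is a distribution on two unit vectors of $\R^d$ for which coordinate descent on the unhinged loss has average error at least $1-2\epsilon$.
\end{proposition}

\begin{proof}
Index the coordinates from $0$, and let $s=(0,1,\dots,1)/\sqrt{d-1}$. Give probability $\epsilon$ to $z=\epsilon e_0+\sqrt{1-\epsilon^2}\,s$, and probability $1-\epsilon$ to $z'=-\frac{\epsilon^2}2e_0+\sqrt{1-\epsilon^4/4}\,s$. The angle between these vectors is $\arcsin\epsilon+\arcsin(\epsilon^2/2)\le\pi\epsilon$, so they receive a common label $y$ with probability at least $1-\epsilon$. In that case $yc_0\ge\epsilon^2/2$, while $|c_j|\le1/\sqrt{d-1}<\epsilon^2/2$ for $j\ge1$. The algorithm then moves along $ye_0$, which misclassifies $z'$.
\end{proof}

\subsection{Gradient descent after whitening}

Let $\cX$ be supported on the unit sphere, so that $M=\E[\bz\bz^\top]$. By restricting to the span of the data, we may assume that $M$ is invertible. Gradient descent in the coordinates $M^{-1/2}z$ yields the classifier with weight vector $M^{-1}c(w)$. This is the least-squares classifier, which is known to be unaffected by RCN \citep{MS13,VRMW15}. The standard argument for low-degree regression \citep{LMN93,GL94} shows that its advantage does not decay with the dimension.

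\begin{proposition}\label{p:white}
For every distribution on the unit sphere, the weight vector $M^{-1}c(\bw)$ has average error at most $1-2/\pi<0.364$.
\end{proposition}

\begin{proof}
Fix $w$, and let $\by=\sign(w\cdot\bz)$. The error of any $v$ is at most $\E_{\bz}[(\by-v\cdot\bz)^2]$, and $M^{-1}c(w)$ minimizes this quantity. Its error is therefore at most $\E_{\bz}[(\by-\sqrt{2/\pi}\,w\cdot\bz)^2]$. For each unit vector $z$ we have $\bw\cdot z\sim N(0,1)$, so the average of this bound over the target is $1-4/\pi+2/\pi$.
\end{proof}

\section{Discussion}

An adversary who places the points without seeing the target cannot reduce the unhinged loss to random guessing, although in high dimension it can come close. Normalizing and then whitening the points restores a constant advantage. Neither step looks at the labels, so neither costs any robustness to RCN. These guarantees use the rotational symmetry of the target distribution, and Theorem~\ref{thm:LS} shows that some assumption on the target is needed.

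Two questions remain. First, can the Frobenius norm in Theorem~\ref{thm:main} be replaced by the operator norm? This would give the centroid classifier a constant advantage on all well-conditioned data. Second, our bounds concern the mean of the error. It would be interesting to know whether, for every distribution, the error is at most $1/2$ for a constant fraction of the targets.

\appendix

\section{A Poincar\'e inequality for odd functions on a slab}\label{a:slab}

This appendix proves the inequality behind (\ref{eq:poincare}). It is a special case of isoperimetry for measures that are more log-concave than the Gaussian \citep{BL96}. We give a direct proof by a one-dimensional instance of the contraction method of \citet{Caf00}. Let $\bu$ be a standard Gaussian vector in $\R^k$. We need the $L^1$ case of the Maurey--Pisier inequality.

\begin{lemma}[\citealp{Pis86}, Theorem~2.2]\label{l:pisier}
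Every Lipschitz function $f:\R^k\to\R$ satisfies
\[
\E\big|f(\bu)-\E f(\bu)\big|\le\sqrt{\pi/2}\ \E\|\nabla f(\bu)\|.
\]
\end{lemma}

\begin{proposition}\label{p:slab}
Let $U=\{u\in\R^k:|u\cdot z|<a\}$, where $z\in\R^k$ and $a>0$. Every odd Lipschitz function $q:\R^k\to\R$ satisfies
\[
\E\big[\one_U(\bu)\,|q(\bu)|\big]\le\sqrt{\pi/2}\ \E\big[\one_U(\bu)\,\|\nabla q(\bu)\|\big].
\]
\end{proposition}

\begin{proof}
If $z=0$, this is Lemma~\ref{l:pisier}, since an odd function has mean zero. Otherwise, after a rotation and a change of $a$, we may assume that $U=\{|u_1|<a\}$. Let $\lambda=\Pr[\bu\in U]$, and let $\Phi$ be the standard normal distribution function. Define an odd increasing diffeomorphism $\tau:\R\to(-a,a)$ by
\[
\Phi(\tau(t))-\tfrac12=\lambda\big(\Phi(t)-\tfrac12\big).
\]
We have $|\tau(t)|\le|t|$, and hence $\tau'(t)=\lambda\Phi'(t)/\Phi'(\tau(t))\le1$. The map $\Psi(u)=(\tau(u_1),u_2,\dots,u_k)$ is thus an odd $1$-Lipschitz diffeomorphism onto $U$. Moreover, $\Psi(\bu)$ has the law of $\bu$ conditioned on $U$. Therefore
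\begin{align*}
\E\big[\,|q(\bu)|\ \big|\ \bu\in U\big]
&=\E\,|(q\circ\Psi)(\bu)| \\
&\le\sqrt{\pi/2}\ \E\,\|\nabla(q\circ\Psi)(\bu)\| \tag{Lemma~\ref{l:pisier}; $q\circ\Psi$ is odd}\\
&\le\sqrt{\pi/2}\ \E\,\|(\nabla q)(\Psi(\bu))\| \tag{$\Psi$ is $1$-Lipschitz}\\
&=\sqrt{\pi/2}\ \E\big[\,\|\nabla q(\bu)\|\ \big|\ \bu\in U\big].
\end{align*}
Multiplying by $\lambda$ completes the proof.
\end{proof}

\end{document}
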